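# The Runtime Price of Feasibility and Desirability in a Generalized Cross Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Kolonko added feasibility and desirability weights to the cross entropy algorithm and showed that its qualitative theory survives. Their polynomial runtime bound for the LeadingOne problem was proved without such weights. We determine how far this bound can be extended, for their algorithm with uniform start and without lower limits on the density.**

**We give a feasibility structure with only $L+1$ binary solutions of length $L$ on which, with high probability, more than $L^{-6}\exp(\pi\sqrt{L/3})$ samples are needed to produce the all-ones string. This holds for every cost function, sample size and smoothing sequence. Conversely, $2L^{3}\exp(\pi\sqrt{L/3})$ samples suffice for LeadingOne under any constraints that keep this string feasible, if the alphabet has at most $L$ symbols and feasible symbols are weighted equally. For this class we also find the asymptotically exact worst-case runtime exponent for each sample size between $L^{1+\eta}$ and $L\exp(\pi\sqrt{L/3})$, where $\eta>0$ is fixed. Finally, suppose that all strings are feasible and that the weights differ by a factor of at most $1+\gamma\le2$. Then a polynomial runtime on LeadingOne can be guaranteed if and only if $\gamma=O(\ln^2L/L)$.**

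***Index Terms*—Cross entropy optimization, ant colony optimization, runtime analysis, lower bounds, constraints, search bias.**

## I. Introduction

The cross entropy (CE) algorithm keeps one probability distribution for each position of a solution string. In each iteration it draws $N$ solutions and moves these distributions towards the best $N_b$ of them. The step length $\varrho_t$ is called the smoothing parameter. Costa, Jones and Kroese [2] studied the asymptotic behavior of this process on unconstrained binary strings.

Wu and Kolonko [1] let the next symbol also depend on a weight determined by the partial solution built so far. A weight can forbid a symbol (feasibility) or favor it (desirability). They proved that the results of [2] on reachability and convergence remain true for arbitrary weights. Their runtime result [1, Theorem 2], however, concerns only the unweighted case. It says that a constant smoothing parameter, $N=L^{2+\epsilon}$ and a small constant ratio $N_b/N$ solve the LeadingOne problem of length $L$ within $L$ iterations, with probability tending to one.

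Later work sharpened this bound for versions with margins, that is, with lower limits on the density. Wu, Kolonko and Möhring [3] obtained the runtime $O(L^{2+\epsilon})$. Lehre and Nguyen [4] obtained the expected runtime $O(NL\ln N+L^2)$ for suitable parameters. For $\varrho_t\equiv1$ and large enough polynomial populations, Doerr and Krejca [5] proved the tight order $NL/\ln(N/N_b)$. Under constraints, runtime bounds are known for a CE algorithm with margins on traveling salesman instances [6] and for the (1+1) evolutionary algorithm on LeadingOne [7]. It is also known that constraints can bias the stepwise construction of ant algorithms (ACOs) [8], [9], and that rejection of infeasible solutions can mislead the CE method [10]. We know of no published result that quantifies the loss caused by the weights of [1] when all parameters may be tuned.

We determine this loss. Under feasibility constraints alone, the best worst-case runtime on LeadingOne is $\exp(\pi\sqrt{L/3})$, up to a polynomial factor. A single instance with $L+1$ solutions is extremal, and no change of the cost function makes it easier. We then give the trade-off between sample size and runtime. With the sample size $L^{2+\epsilon}$ of [1], for example, the best worst-case runtime is
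$$\exp\Big((1+o(1))\,\frac{\pi^2}{6(1+\epsilon)}\,\frac{L}{\ln L}\Big).$$
Desirability alone has a similar effect: a relative bias $\gamma\le1$ costs $\exp(\Theta(\sqrt{\gamma L}))$ in the worst case, up to polynomial factors.

All these bounds come from one conflict. A symbol that has just been found must be reinforced before the next one can be reached. The same updates remove probability from the symbols that will be needed later. Our main tool is a pathwise inequality for the dilogarithm that measures this conflict with the exact constant.

Section II fixes the model, and Section III states the results. Section IV treats other update rules and ACOs. The proofs are in Section V, and Section VI concludes.

## II. The Mathematical Model

### A. Problem Encoding

We use the model of [1]. Solutions are strings of length $L$ over an alphabet $\mathcal A$. For each feasible partial solution $y$ of length $i<L$, beginning with the empty string, we are given a probability vector $C_i(y,\cdot)$ on $\mathcal A$. The extension $(y,a)$ is feasible if $C_i(y,a)>0$. The feasible strings of length $L$ form the set $S$, and a cost function $f:S\to\mathbb R$ is to be minimized.

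### B. The Generalized CE Algorithm

The density $\mathbf\Pi_t$ consists of one distribution $\mathbf\Pi_t(\cdot\,;i)$ on $\mathcal A$ for each position $i$. We take $\mathbf\Pi_0$ to be uniform. Iteration $t=0,1,\dots$ has three steps.

*Sampling:* $N$ solutions are built independently from left to right. The symbol $a$ is appended to a partial solution $y$ of length $i-1$ with probability
$$\frac{\mathbf\Pi_t(a;i)\,C_{i-1}(y,a)}{\sum_{a'}\mathbf\Pi_t(a';i)\,C_{i-1}(y,a')}.\tag{II.1}$$

*Evaluation:* The $N_b$ solutions of least cost are selected, with ties broken by the order of sampling. Let $w_t(a;i)$ be the fraction of them that have $a$ at position $i$.

*Update:* With a given sequence $\varrho_t\in(0,1)$, put $\mathbf\Pi_{t+1}=(1-\varrho_{t+1})\mathbf\Pi_t+\varrho_{t+1}w_t$.

### C. The Test Problems

We assume that $2\le|\mathcal A|\le L$, that $1\in\mathcal A$, and that $s^*=(1,\dots,1)$ is feasible. The LeadingOne cost of a string is $L$ minus its number of leading ones. Let $\tau$ be the first iteration in which $s^*$ is sampled. The *runtime* is $T:=N(\tau+1)$.

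We consider two classes of instances with the LeadingOne cost.

- In $\mathcal F_L$ (feasibility only), each $C_i(y,\cdot)$ is uniform on its support. The supports are arbitrary, subject to $s^*\in S$.
- In $\mathcal D_L(\gamma)$ (desirability only), where $0<\gamma\le1$, we have $C_i(y,a)\le(1+\gamma)C_i(y,a')$ for all $i,y,a,a'$. In particular, $S=\mathcal A^L$.

The lower bounds use one structure from each class, both over $\mathcal A=\{0,1\}$.

- In the *chain*, both symbols have weight $1/2$ if $y$ contains no zero, and only $0$ is feasible otherwise. Thus $S=\{1^k0^{L-k}:0\le k\le L\}$. This models the choice among $L$ items, each of which requires its predecessor.
- In the *tilted cube*, $C_i(y,0)=(1+\gamma)C_i(y,1)$ for all $i$ and $y$.

### D. General Conventions

All parameters may depend on $L$, and $L$ is always assumed to be sufficiently large. *With high probability* (w.h.p.) means with probability tending to one as $L\to\infty$, uniformly over the instances and parameters admitted in the statement. We put
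$$\zeta:=\pi^2/6,\qquad h_L:=\sqrt{2\zeta L}=\pi\sqrt{L/3}.$$

## III. Main Results

### A. Results on Feasibility

**Theorem 1.** **a)** On the chain, for every cost function, all $N$ and $N_b$, and every smoothing sequence,
$$\mathbf P\big(T\le L^{-6}e^{h_L}\big)\le1/L.$$

**b)** Let $N=\lceil L^2e^{h_L}\rceil$, $N_b=1$ and
$$\varrho_t=1-\exp\Big(-\frac{\pi}{\sqrt3}\big(\sqrt{L-t}-\sqrt{L-t-1}\,\big)\Big),\qquad 1\le t<L.\tag{III.1}$$
Then on every instance in $\mathcal F_L$ we have w.h.p. $\tau<L$, and hence $T\le2L^3e^{h_L}$.

**c)** On the chain, if $\varrho_t\equiv\varrho$ and $N/\varrho\le L^{-8}e^{h_L}$, then w.h.p. $\tau=\infty$, for every cost function and every $N_b$.

The proof is given in Section V-B. Parts a) and b) determine the best worst-case runtime on $\mathcal F_L$ up to a polynomial factor. Up to such a factor, it equals the number of partitions of $L$ into distinct parts [11]. Note that the sequence (III.1) is increasing.

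Part c) concerns [1, Theorem 1 c)], according to which $\mathbf P(\tau<\infty)\to1$ if $N\to\infty$ or $\varrho\to0$. On a problem with only $L+1$ solutions, this convergence does not begin before $N/\varrho$ is of order $e^{h_L}$, up to a polynomial factor.

### B. Results on the Sample Size

Theorem 1 b) uses very large samples. The next theorem gives the cost of using smaller ones. For $N>L$ let
$$R:=\ln\frac NL,\qquad \Phi:=\frac{\pi^2L}{6R}+\frac R2.\tag{III.2}$$

**Theorem 2.** Let $\eta>0$ and $\delta\in(0,1)$ be fixed.

**a)** Let $N=o(L/\ln^2L)$. On the chain, for every cost function, every $N_b$ and every smoothing sequence, w.h.p. $T>2^{(1-\delta)L}$.

**b)** Let $\eta\ln L\le R\le h_L$. On the chain, for every cost function, every $N_b$ and every smoothing sequence, w.h.p. $\ln T>(1-\delta)\Phi$.

**c)** Let $\eta\ln L\le R\le h_L$ and $N_b=1$. There is $\varrho=\varrho(N,L)$ such that, with $\varrho_t\equiv\varrho$, w.h.p. $\ln T\le(1+\delta)\Phi$ on every instance in $\mathcal F_L$.

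The proof is in Section V-C. On the chain, sampling from $\mathbf\Pi_0$ without any update produces $s^*$ after $2^L$ trials on average. By part a), updating does not improve this exponential rate if $N=o(L/\ln^2L)$. For $N=L^c$ with $c>1$, the best value of $\ln T$ is asymptotic to $\zeta L/((c-1)\ln L)$. The exponent $\Phi$ decreases in $R$ and reaches $h_L$ at $R=h_L$. Throughout the range of b) and c), a smoothing parameter that is constant in time attains the optimal exponent.

### C. Results on Desirability

A similar loss occurs when no string is forbidden.

**Theorem 3.** Let $0<\gamma\le1$.

**a)** On the tilted cube with the LeadingOne cost, for all $N$ and $N_b$ and every smoothing sequence, w.h.p.
$$T>L^{-3}\exp\big(\sqrt{\gamma L}/7\big).$$

**b)** There are $N$ and $\varrho$, depending only on $L$ and $\gamma$, such that with $N_b=1$ and $\varrho_t\equiv\varrho$, on every instance in $\mathcal D_L(\gamma)$, w.h.p.
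$$T\le L^{24}\exp\big(12\sqrt{\gamma L}\big).$$

Consequently, parameters that give a polynomial runtime w.h.p. on all of $\mathcal D_L(\gamma)$ exist if and only if $\gamma=O(\ln^2L/L)$.

The proof is in Section V-D. We have not optimized the constants. As an example, weights that differ by a factor $1+L^{-0.9}$ already exclude a polynomial runtime for every choice of the parameters.

## IV. Extensions and Comparison to ACOs

Apart from a union bound over the sampled solutions, the proof of Theorem 1 a) is pathwise. It uses only the following property of the probability vectors $w_t(\cdot\,;i)$:

$(*)$ $\;w_t(a;i)=0$ as long as no solution sampled so far has had $a$ at position $i$.

Theorem 1 a) therefore holds for every evaluation rule with this property. This includes the cost-weighted frequencies of [1, Section IV], archives of earlier solutions, and the best-so-far update that [1] names as a goal for further work. It also holds if $\varrho_{t+1}$, $w_t$ and the next sample size are chosen adaptively after iteration $t$ has been observed. In that case $T$ is the total size of the samples up to iteration $\tau$.

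In ACO terms, the bound applies when normalized pheromones are attached to pairs of position and symbol, evaporate everywhere, and have no lower limit. It does not apply to construction graphs that give each partial solution its own node.

The absence of margins is essential. Take $N_b=1$ and the update $\mathbf\Pi_{t+1}=(1-1/L)w_t+1/(L|\mathcal A|)$. Suppose that, on an instance in $\mathcal F_L$, the best solution of a sample has $j<L$ leading ones. Then each solution of the next sample has at least $j+1$ leading ones with probability at least $1/(eL^2)$. So $N=L^3$ gives $\tau<L$ w.h.p. Under constraints, margins thus give a superpolynomial gain that no control of smoothing, sample size or selection can replace.

## V. Proofs of the Theorems

### A. Some Auxiliary Results

We write $p_t(j):=\mathbf\Pi_t(1;j)$ and $w_t(j):=w_t(1;j)$, and
$$\Lambda_t:=\sum_{u=1}^t\varrho_u,\qquad\Gamma(s,t):=\prod_{u=s+1}^t(1-\varrho_u).$$
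For $s\le t$ we have $1-(\Lambda_t-\Lambda_s)\le\Gamma(s,t)\le e^{-(\Lambda_t-\Lambda_s)}$. As in [1, Lemma 7], the update rule gives
$$p_t(j)\ge p_s(j)\,\Gamma(s,t),\qquad1-p_t(j)\ge(1-p_s(j))\,\Gamma(s,t).\tag{V.1}$$

Let $\mathcal H_t$ be the history before iteration $t$. Let $v_t(j)$ be the probability, given $\mathcal H_t$, that a solution of iteration $t$ has at least $j$ leading ones, with $v_t(0)=1$. By (II.1), on the chain and on the tilted cube,
$$v_t(j)\le v_t(j-1)\,p_t(j).\tag{V.2}$$
On every instance in $\mathcal F_L$,
$$v_t(j)\ge p_t(1)\cdots p_t(j).\tag{V.3}$$
An iteration is a *hit for $j$* if its sample contains a solution with at least $j$ leading ones. Let $\tau_j$ be the first hit for $j$, so that $\tau_1\le\dots\le\tau_L=\tau$.

Let $\phi(x):=-\ln(1-x)$, and let $\mathrm{Li}_2(x):=\int_0^x\phi(u)u^{-1}du=\sum_{k\ge1}x^k/k^2$ be the dilogarithm. We use that $\mathrm{Li}_2(x)\ge x$, and that $\mathrm{Li}_2(1-\epsilon)=\zeta-O(\epsilon\ln(1/\epsilon))$ as $\epsilon\to0$.

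All lower bounds rest on the following lemma. The quantity $e^{-E_j}$ in it is a time-dependent version of the product $\prod_m(1-(1-\varrho)^m)$ in [1, Theorem 2].

**Lemma 4.** Let $J$ be a nonempty set of positions, let $(t_j)_{j\in J}$ be a nondecreasing family of iterations, and let $x\in(0,1)$. For $j\in J$ put
$$E_j:=\sum_{i\in J,\;i\le j}\phi\big(x\,\Gamma(t_i,t_j)\big).$$

**a)** If $E_j\le E$ and $\Lambda_{t_j}\le\lambda$ for all $j\in J$, then $|J|\,\mathrm{Li}_2(x)\le E(\lambda+1)$.

**b)** If $0<\alpha\le1$ and $E_j+\alpha\Lambda_{t_j}\le m$ for all $j\in J$, then
$$m\ge\alpha\Lambda_{t_{\min J}}+\sqrt{2\alpha|J|\,\mathrm{Li}_2(x)}-1.$$

**c)** Assume (V.2). Let $j\in J$ and $t\le t_j$, and suppose that $p_{\min\{t,t_i\}}(i)\le1-x$ for all $i\in J$ with $i<j$. Then $E_j\le\phi(x)-\ln v_t(j-1)$.

*Proof:* For a) and b), renumber $J$ as $\{1,\dots,n\}$. Put $d_j:=1-\Gamma(t_j,t_{j+1})$ for $j<n$, and $d_n:=1$. Since $\phi(u)/u$ is increasing,
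$$\mathrm{Li}_2(y)-\mathrm{Li}_2((1-d)y)\le d\,\phi(y)\qquad\text{for }0\le y<1,\ 0\le d\le1.$$
Fix $i$ and apply this with $y=x\Gamma(t_i,t_j)$ and $d=d_j$ for $j=i,\dots,n$. The left-hand sides telescope to $\mathrm{Li}_2(x)$. Summing over $i$ gives
$$n\,\mathrm{Li}_2(x)\le\sum_{j=1}^nd_jE_j.\tag{V.4}$$
Moreover, $D_j:=\sum_{i<j}d_i\le\Lambda_{t_j}-\Lambda_{t_1}$.

**a)** We have $\sum_jd_j=D_n+1\le\lambda+1$, so (V.4) gives the claim.

**b)** Put $\mu:=m-\alpha\Lambda_{t_1}\ge0$. For $s\in[D_j,D_j+d_j]$ we have $E_j\le\mu-\alpha D_j\le\mu+\alpha-\alpha s$. These intervals have disjoint interiors. Hence the right-hand side of (V.4) is at most
$$\int_0^\infty(\mu+\alpha-\alpha s)^+ds=\frac{(\mu+\alpha)^2}{2\alpha}.$$
Solving for $\mu$ gives the claim.

**c)** Let $i\in J$ with $i<j$. If $t\le t_i$, then $1-p_t(i)\ge x$. Otherwise $1-p_t(i)\ge x\Gamma(t_i,t)$ by (V.1). In both cases $-\ln p_t(i)\ge\phi(x\Gamma(t_i,t_j))$. Sum over these $i$ and use (V.2). ∎

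The next lemma excludes very unlikely hits.

**Lemma 5.** Let $M\ge1$ and $m:=\ln(ML^2)$. Outside an event of probability at most $1/L$, the inequality $T\le M$ implies
$$v_{\tau_j}(j)\ge e^{-m}\qquad\text{for all }j=1,\dots,L.\tag{V.5}$$

*Proof:* Fix $j$ and one of the first $\lfloor M\rfloor$ solutions. The probability that it is drawn while $v_t(j)<e^{-m}$ and still has $j$ leading ones is at most $e^{-m}$. There are at most $LM$ such pairs. ∎

For the upper bounds we need a schedule that nearly attains equality in Lemma 4. Given $0<A\le h_L$, put
$$H:=\frac{\zeta L}{A}+\frac A2,\qquad\nu(u):=\frac{\min\{A,H-u\}}{\zeta}\quad\text{for }0\le u\le H.\tag{V.6}$$
Then $A\le H\le2\zeta L/A$ and $\int_0^H\nu=L$. Define $a_1<\dots<a_L=H$ by $\int_0^{a_j}\nu=j$, and note that $a_{j+1}-a_j\ge\zeta/A$.

Let $g(u):=\phi(e^{-u})=\sum_{k\ge1}e^{-ku}/k$. Then $\int_0^\infty g=\zeta$ and $\int_0^\infty ug(u)\,du=\sum_kk^{-3}<\zeta$. The first integral plays a similar role in partition asymptotics and in bootstrap percolation [12].

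**Lemma 6.** For all $j$, we have $\sum_{i<j}g(a_j-a_i)\le\min\{A,H-a_j\}+1$.

*Proof:* The function $g$ is decreasing and $\nu$ has mass one on $[a_i,a_{i+1}]$. Hence $g(a_j-a_i)\le\int_{a_i}^{a_{i+1}}\nu(u)g(a_j-u)\,du$, and the sum is at most $\int_0^{a_j}\nu(a_j-u)g(u)\,du$. Now use $\zeta\nu(a_j-u)\le\min\{A,H-a_j\}+u$ and the two integrals above. ∎

### B. Proof of Theorem 1

**a)** Consider a run on the chain in which $T\le M$ and (V.5) hold, and write $\lambda_j:=\Lambda_{\tau_j}$. A solution with a $1$ at position $j$ has $j$ leading ones. Hence $w_t(j)=0$ for $t<\tau_j$, and
$$p_{\tau_j}(j)\le\tfrac12e^{-\lambda_j}.\tag{V.7}$$
Together with (V.2) and (V.5), this gives
$$-\ln v_{\tau_j}(j-1)+\lambda_j+\ln2\le m.\tag{V.8}$$
We apply Lemma 4 twice with $t_j=\tau_j$. Both times, (V.7) provides the hypothesis of part c) for $t=\tau_j$.

First take $J_0:=\{j:\lambda_j<\ln L\}$ and $x=1/2$. Part c) and (V.8) give $E_j\le m$. By part a),
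$$|J_0|\le2m(\ln L+1).\tag{V.9}$$

Next let $k$ be any position with $\lambda_k\ge\ln L$, and take $J=\{k,\dots,L\}$ and $x=1-1/L$. Part c) and (V.8) give $E_j+\lambda_j\le m+\ln L$. By part b),
$$m\ge\lambda_k+\sqrt{2(L-k+1)\,\mathrm{Li}_2(1-1/L)}-\ln L-1.\tag{V.10}$$

Now let $M=L^{-6}e^{h_L}$, so that $m=h_L-4\ln L$. By (V.9) we have $|J_0|<L$, and we may take $k=|J_0|+1$ in (V.10). This yields
$$m\ge\sqrt{h_L^2-4\zeta h_L(\ln L+1)-O(\ln L)}-1=h_L-(2\zeta+o(1))\ln L.$$
Since $2\zeta<4$, this is a contradiction. So $T\le M$ can occur only on the exceptional event of Lemma 5.

**b)** Take $A=h_L$ in (V.6). Then $H=h_L$ and $a_j=h_L-\pi\sqrt{(L-j)/3}$, so (III.1) reads $1-\varrho_t=e^{-(a_{t+1}-a_t)}$.

Suppose that iteration $i-1$ was a hit for $i$, for every $i<j$. Since $N_b=1$, we then have $w_t(i)=1$ for $i-1\le t\le j-2$. Thus $1-p_{j-1}(i)\le e^{-(a_j-a_i)}$ for $i<j$. Also, $p_{j-1}(j)\ge e^{-a_j}/L$ by (V.1). Now (V.3) and Lemma 6 give
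$$v_{j-1}(j)\ge e^{-h_L-1}/L.$$
So iteration $j-1$ fails to be a hit for $j$ with conditional probability at most $e^{-L/e}$. It follows that $\mathbf P(\tau\ge L)\le Le^{-L/e}$.

**c)** If $\tau<L/\varrho$, then $T\le2LN/\varrho\le L^{-6}e^{h_L}$. By a), this has probability at most $1/L$. On the event $\tau\ge t$ we have $v_t(L)\le p_t(L)\le(1-\varrho)^t$. Therefore
$$\mathbf P(L/\varrho\le\tau<\infty)\le\sum_{t\ge L/\varrho}N(1-\varrho)^t\le\frac N\varrho\,e^{-L}\to0.\qquad∎$$

### C. Proof of Theorem 2

With small samples, a symbol may be sampled long before it gains appreciable probability. For the lower bounds we therefore follow the probability gained through reinforcement. On the chain, put
$$r_t(j):=p_t(j)-\tfrac12\Gamma(0,t)=\sum_{u<t}\varrho_{u+1}w_u(j)\,\Gamma(u+1,t).$$
Let $\epsilon:=1/\ln L$ and $\theta_j:=\inf\{t:r_{t+1}(j)\ge\epsilon\}$. Since $w_t(j)\ge w_t(j+1)$, the times $\theta_j$ are nondecreasing in $j$. By definition,
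$$p_t(j)\le\epsilon+\tfrac12e^{-\Lambda_t}\le\tfrac34\qquad\text{for }t\le\theta_j.\tag{V.11}$$
Let $n(\lambda)$ be the number of positions with $\theta_j<\infty$ and $\Lambda_{\theta_j}\le\lambda$. These are the positions $1,\dots,n(\lambda)$.

**Lemma 7.** On the chain, for every cost function, every $N_b$ and every smoothing sequence, the following holds w.h.p.

**a)** $n(L)=O(N\ln L\,\ln(NL))$.

**b)** If $\eta\ln L\le R\le h_L$, then $n(\lambda)\le(1+o(1))R\lambda/\zeta+o(L)$, uniformly in $0\le\lambda\le L$.

*Proof:* We have $w_t(j)\le1$, and $w_t(j)=0$ unless iteration $t$ is a hit for $j$. Hence
$$\mathbf E[w_t(j)\mid\mathcal H_t]\le Nv_t(j).\tag{V.12}$$

*Step 1: early positions.* Put $\lambda^*:=12\ln L$ and $n_0:=n(\lambda^*)$. By (V.12), the sum
$$\sum_{t:\,\Lambda_t\le\lambda^*}\varrho_{t+1}w_t(j)\,\mathbb 1\{v_t(j)\le1/(NL^2)\}$$
has expectation at most $(\lambda^*+1)/L^2$. By Markov's inequality, w.h.p. it is less than $\epsilon$ for all $j$. In that case, each $j\le n_0$ has an iteration $t\le\theta_j$ with $v_t(j-1)\ge v_t(j)>1/(NL^2)$.

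Apply Lemma 4 with $J=\{1,\dots,n_0\}$, $t_j=\theta_j$ and $x=1/4$. Part c) and (V.11) give $E_j\le\ln(NL^2)+1$. Part a) then gives
$$n_0=O(\ln L\,\ln(NL)).\tag{V.13}$$

*Step 2: later positions must recover their loss.* By (V.2) and (V.12),
$$\mathbf E[p_{t+1}(j)\mid\mathcal H_t]\le p_t(j)\exp\big(\varrho_{t+1}(Nv_t(j-1)-1)\big).$$
Thus
$$p_t(j)\exp\Big(\Lambda_t-N\sum_{u<t}\varrho_{u+1}v_u(j-1)\Big)$$
is a nonnegative supermartingale starting at $1/2$. By the maximal inequality, w.h.p. it stays below $L^2$ for all $t$ and all $j$. Assume this from now on.

Let $K:=\lceil4\ln(4N)\rceil$, so that $N(3/4)^K\le1/4$. For $n_0<j\le n(L)$, put $b_j:=\Lambda_{\theta_j+1}\in(\lambda^*,L+1]$. Fix $j$ with $n_0+K<j\le n(L)$. Since $p_{\theta_j+1}(j)\ge\epsilon\ge1/L$, we obtain
$$N\sum_{u\le\theta_j}\varrho_{u+1}v_u(j-1)\ge b_j-3\ln L\ge\tfrac34b_j.$$
For $u\le\theta_{j-K}$, the bound (V.11) applies to the positions $j-K,\dots,j-1$, so $Nv_u(j-1)\le1/4$. These $u$ contribute at most $b_j/4$ to the left-hand side. The remaining $u$ contribute at least $b_j/2$, and their values $\varrho_{u+1}$ add up to $b_j-b_{j-K}$. Hence there is $u_j\in(\theta_{j-K},\theta_j]$ such that $V_j:=v_{u_j}(j-1)$ satisfies
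$$\frac1{V_j}\le2N\,\frac{b_j-b_{j-K}}{b_j}\le2N\ln\frac{b_j}{b_{j-K}}.$$
The logarithms telescope along each residue class modulo $K$. Therefore
$$\sum_{n_0+K<j\le n(L)}\frac1{V_j}\le2NK\ln(L+1).\tag{V.14}$$
Since $V_j\le1$, part a) follows from (V.13) and (V.14).

*Step 3: proof of b).* Here $\ln L=O(R)$ and $K=O(R)$, and $n_0+K=O(R\ln L)=o(L)$. Call a position in (V.14) *regular* if $1/V_j\le R^3N/L=R^3e^R$. By (V.14), only $O(L/R)=o(L)$ of these positions are not regular.

Let $J$ be the set of regular positions $j\le n(\lambda)$, and put $t_j=\theta_j$ and $x=1-2\epsilon$. For $i<j$ in $J$, the iteration $t=\min\{u_j,\theta_i\}$ satisfies $\Lambda_t>\lambda^*$, because $i>n_0$ and $j-K>n_0$. So $p_t(i)\le2\epsilon$ by (V.11). Lemma 4 c), applied at iteration $u_j$, gives
$$E_j\le\ln\ln L+R+3\ln R=(1+o(1))R.$$
By Lemma 4 a), $|J|\le(1+o(1))R(\lambda+1)/\zeta$. Since $R=o(L)$, part b) follows. ∎

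*Proof of Theorem 2 a) and b):* Let $1\le M\le2^L$, so that $m=\ln(ML^2)\le L$. Consider a run in which $T\le M$, (V.5) and the conclusions of Lemma 7 hold. It suffices to derive a contradiction for the stated values of $M$.

By (V.8), we have $\lambda_k\le L$ for all $k$. A position $i>n(\lambda_k)$ has $\theta_i>\tau_k$, and hence $p_{\tau_k}(i)\le1/2+\epsilon$. With (V.2) and (V.5), this gives
$$m\ge\big(k-n(\lambda_k)\big)(\ln2-2\epsilon).\tag{V.15}$$

**a)** Lemma 7 a) gives $n(L)=o(L)$. So (V.15) with $k=L$ yields $m\ge(1-o(1))L\ln2$. This is false for $M=2^{(1-\delta)L}$.

**b)** Let $M=e^{(1-\delta)\Phi}$. We have $h_L\le\Phi\le2\zeta L/R=o(L)$ and $R\le\Phi$. Put
$$k:=L-\big\lfloor(1-\delta)R^2/(2\zeta)\big\rfloor\ge\delta L.$$
By (V.15), $n(\lambda_k)\ge k-o(L)$. Lemma 7 b) then gives $\lambda_k\ge\zeta k/R-o(L/R)$. In particular $\lambda_k\ge\ln L$, so (V.10) applies:
$$m\ge\frac{\zeta L}R-(1-\delta)\frac R2+\sqrt{1-\delta}\,R-o(\Phi)\ge\Phi-\frac{\delta R}2-o(\Phi)\ge\Big(1-\frac\delta2-o(1)\Big)\Phi.$$
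This contradicts $m=(1-\delta)\Phi+2\ln L$. ∎

For the upper bounds, we show that a small constant smoothing parameter lets the algorithm keep to the schedule (V.6). The lemma is stated so that it also serves for Theorem 3. The growth of a rare symbol in its proof is a simple case of multiplicative up-drift, compare [13].

**Lemma 8.** Fix $\eta>0$. Let $\eta\ln L\le A\le h_L$, and let $H$ and $a_j$ be given by (V.6). Consider the LeadingOne cost with $N_b=1$ and $\varrho_t\equiv\varrho\in[e^{-L},L^{-3}]$. Assume that, for some $\kappa\in\{1,2\}$, we always have
$$v_t(j)\ge\tfrac12\,p_t(j)\prod_{i<j}p_t(i)^\kappa,\tag{V.16}$$
and put $B_j:=\frac N2\exp\big(-\kappa\min\{A,H-a_j\}-2\kappa\big)$. Assume further that there are numbers $x_j>0$ such that

(i) w.h.p., $p_t(j)\ge x_j$ for all $j$ and all $t\le(a_j+1)/\varrho$;

(ii) $B_j\ge LA^6$ and $B_jx_j\ge\varrho A^6$ for all $j$.

Then w.h.p. $T\le NL/\varrho$.

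*Proof:* Put $\sigma:=A^{-5}$. Note that $\varrho=O(A^{-6})$, $\ln L=O(A)$ and $H=o(L)$.

The *window* of position $j$ starts at iteration $\lceil a_j/\varrho\rceil$. It consists of $\lceil2\log_2L\rceil$ consecutive *attempts*, each of $\lceil6\sigma/\varrho\rceil$ iterations. It ends before iteration $(a_j+A^{-3})/\varrho$, so the windows are disjoint. Position $j$ is *secured* at the first iteration, from the start of its window on, at which $p_t(j)\ge\sigma$.

We follow the run up to iteration $(H+1)/\varrho$ and distinguish three kinds of failure:

- (F1) a bound in (i) is violated;
- (F2) a position is not secured when its window has been completed;
- (F3) an iteration at or after the securing of $j$ is not a hit for $j$.

If no failure occurs, then position $L$ is secured and hit, so $\tau+1\le(H+1)/\varrho\le L/\varrho$. By assumption, (F1) has probability $o(1)$. We bound the probability that the first failure is of one of the other two kinds.

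Let $t\ge a_j/\varrho$, and suppose that no failure has occurred so far. A hit for $i$ gives $w(i)=1$, so $1-p_t(i)\le\exp(-(a_j-a_i-A^{-3}))$ for $i<j$. Since $|g'(u)|\le1/u$ and $a_j-a_i\ge(j-i)\zeta/A$, we have
$$\sum_{i<j}\big(g(a_j-a_i-A^{-3})-g(a_j-a_i)\big)\le\frac{2(1+\ln L)}{\zeta A^2}\le1.$$
Lemma 6 and (V.16) now give $Nv_t(j)\ge B_jp_t(j)$. Thus iteration $t$ is a hit for $j$ with conditional probability at least
$$1-\exp(-B_jp_t(j)).\tag{V.17}$$

A hit for $j$ does not decrease $p_t(j)$. So after $j$ is secured, and until the first failure, (V.17) is at least $1-e^{-LA}$. The first failure is therefore of kind (F3) with probability at most $L\cdot(L/\varrho)\,e^{-LA}=o(1)$.

Now consider an attempt for $j$. The product of the factors $1-\varrho$ over the attempt is at least $1/2$. Hence, in the absence of failures, $p_t(j)\ge(x_j+k\varrho)/2$ after $k$ hits within the attempt. In particular, $k^*:=\lceil2\sigma/\varrho\rceil$ hits secure $j$.

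By (V.17), up to the first failure or the end of the attempt, the waiting time for $k^*$ hits is stochastically dominated by a sum of independent geometric variables. Their success probabilities are $1-\exp(-B_j(x_j+k\varrho)/2)$ for $0\le k<k^*$. We use $1/(1-e^{-z})\le1+1/z$, $\ln k^*\le L$ and (ii). The mean of the sum is then at most
$$k^*+\frac2{B_jx_j}+\frac{2(1+\ln k^*)}{B_j\varrho}\le\frac{2\sigma+O(A^{-6})}\varrho\le\frac{3\sigma}\varrho.$$
By Markov's inequality, given the past, an attempt passes without a failure and without securing $j$ with probability at most $1/2$. The first failure is therefore of kind (F2) with probability at most $L\cdot L^{-2}$. ∎

*Proof of Theorem 2 c):* Take $A:=R-7\ln R\ge(\eta/2)\ln L$, so that $N\ge LA^7e^A$. Put $\varrho:=L^{-3}e^{A-H}$, which lies in $[e^{-L},L^{-3}]$.

By (V.3), condition (V.16) holds with $\kappa=1$. By (V.1) and $1-\varrho\ge e^{-\varrho-\varrho^2}$, condition (i) holds surely with $x_j=e^{-a_j-2}/L$. Condition (ii) follows from
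$$B_j\ge\frac{Ne^{-A}}{2e^2}\ge LA^6,\qquad B_jx_j\ge\frac{Ne^{-H}}{2e^4L}\ge A^6e^{A-H}\ge\varrho A^6.$$
Lemma 8 gives, w.h.p.,
$$\ln T\le\ln N+4\ln L+H-A=H+O(\ln L)=(1+o(1))\Phi.\qquad∎$$

### D. Proof of Theorem 3

Both parts use that a position does not influence the selection until the leading ones reach it. This observation, and its combination with martingale estimates, is familiar from the unweighted case [5], [14]. Here the weights give such a position a drift.

**a)** Put $\alpha:=\gamma/5$. On the tilted cube, a position with density value $p$ receives a $1$ with probability $q(p)=p/(1+\gamma(1-p))$. For $p\le3/4$ we have $q(p)\le(1-\alpha)p$.

Generate all symbols from independent uniform random variables, one for each iteration, solution and position. Let $\mathcal G_j$ be the $\sigma$-field generated by the variables of positions $1,\dots,j$ in all iterations.

For each $j$, consider an auxiliary run with the same random variables, in which the cost counts leading ones only within the first $j-1$ positions. Its selected index sets are $\mathcal G_{j-1}$-measurable, and its density values $\tilde p_t$ at position $j$ are $\mathcal G_j$-measurable. Before iteration $\tau_j$, the two costs agree on all sampled solutions. Hence $\tilde p_t=p_t(j)$ for $t\le\tau_j$.

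Given $\mathcal G_{j-1}$ and the past, the selected frequency of ones at position $j$ in the auxiliary run has mean $q(\tilde p_t)$. So, conditionally on $\mathcal G_{j-1}$, the process $\tilde p_te^{\alpha\Lambda_t}$, stopped when it first exceeds $3/4$, is a nonnegative supermartingale starting at $1/2$. Let $F_j\in\mathcal G_j$ be the event that it never exceeds $3/4$. The maximal inequality gives $\mathbf P[F_j\mid\mathcal G_{j-1}]\ge1/3$.

The size of $J:=\{j:F_j\text{ occurs}\}$ therefore stochastically dominates a binomial variable with parameters $L$ and $1/3$. So $|J|\ge L/4$ w.h.p.

Let $M:=L^{-3}\exp(\sqrt{\gamma L}/7)$. We may assume $M\ge1$. Suppose that $T\le M$, that (V.5) holds, and that $|J|\ge L/4$. For $j\in J$ we have $p_{\tau_j}(j)\le\frac34\exp(-\alpha\Lambda_{\tau_j})$. Apply Lemma 4 with $t_j=\tau_j$ and $x=1/4$. By part c) and (V.2),
$$E_j+\alpha\Lambda_{\tau_j}\le-\ln v_{\tau_j}(j-1)-\ln p_{\tau_j}(j)\le-\ln v_{\tau_j}(j)\le m.$$
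Part b) gives $m\ge\sqrt{\gamma L/40}-1$. This contradicts $m=\sqrt{\gamma L}/7-\ln L$, and Lemma 5 completes the proof.

**b)** Put
$$A:=\sqrt{\gamma L}+\ln L,\qquad N:=\lceil L^5e^{2A}\rceil,\qquad\varrho:=L^{-5}e^{-10A}.$$
On $\mathcal D_L(\gamma)$, a position with density value $p$ receives a $1$ with probability at least $q(p)$, whatever the partial solution is. Since $q(p)\ge p/(2-p)\ge\max\{p/2,p^2\}$, condition (V.16) holds with $\kappa=2$.

To verify (i), we first show that
$$\mathbf E[w_t(j)\mid\mathcal H_t]\ge q(p_t(j))\ge(1-\gamma)p_t(j).\tag{V.18}$$
Condition on the first $j-1$ symbols of all solutions in the sample. Take the first solution that has the largest number of leading ones within these symbols. If this number is less than $j-1$, that solution is selected. If it equals $j-1$ and the next symbol is $1$, the iteration is a hit for $j$. In both cases, a $1$ at position $j$ of that solution implies $w_t(j)=1$. This proves (V.18).

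By (V.18), $Y_t:=p_t(j)(1-\gamma\varrho)^{-t}$ is a submartingale with $Y_0\ge1/L$. Since $\gamma L\le A^2$, we have $\gamma(H+1)\le2\zeta A+1\le4A$. Hence $(1-\gamma\varrho)^t\ge e^{-5A}$ for $t\le(H+1)/\varrho$.

Up to this time, the increments of the martingale part of $Y$ are at most $\varrho e^{5A}$ in absolute value. Their variances add up to at most $L\varrho e^{10A}=L^{-4}$. By Kolmogorov's inequality, $Y$ falls below $1/(2L)$ with probability at most $4L^{-2}$. A union bound over $j$ proves (i) with $x_j=e^{-5A}/(2L)$.

Finally, $B_j\ge L^5/(2e^4)\ge LA^6$ and $x_j\ge\varrho$, which gives (ii). By Lemma 8, w.h.p.
$$T\le NL/\varrho\le2L^{11}e^{12A}\le L^{24}\exp\big(12\sqrt{\gamma L}\big).\qquad∎$$

## VI. Conclusion

The reachability and convergence theorems of [1] hold for arbitrary weights, but its polynomial runtime bound does not extend to them. For the algorithm without margins and with uniform start, feasibility constraints raise the best worst-case runtime on LeadingOne to $\exp(\pi\sqrt{L/3})$, up to a polynomial factor. With a sample size $L^c$, $c>1$, they raise it to $\exp(\Theta(L/\ln L))$. A desirability bias is compatible with a polynomial guarantee exactly up to the order $\ln^2L/L$.

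Two gaps remain. Theorem 2 does not describe the transition between sample sizes of order $L/\ln^2L$ and $L^{1+\eta}$. Theorem 3 determines the exponent only up to a constant factor.

## References

[1] Z. Wu and M. Kolonko, "Asymptotic properties of a generalized cross entropy optimization algorithm," *IEEE Transactions on Evolutionary Computation*, vol. 18, 2014, doi:10.1109/TEVC.2014.2336882.

[2] A. Costa, O. D. Jones, and D. Kroese, "Convergence properties of the cross-entropy method for discrete optimization," *Operations Research Letters*, vol. 35, no. 5, pp. 573–580, 2007.

[3] Z. Wu, M. Kolonko, and R. H. Möhring, "Stochastic runtime analysis of the cross-entropy algorithm," *IEEE Transactions on Evolutionary Computation*, vol. 21, no. 4, pp. 616–628, 2017.

[4] P. K. Lehre and P. T. H. Nguyen, "Level-based analysis of the population-based incremental learning algorithm," in *Parallel Problem Solving from Nature (PPSN XV)*, 2018, arXiv:1806.01710.

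[5] B. Doerr and M. S. Krejca, "A simplified run time analysis of the univariate marginal distribution algorithm on LeadingOnes," arXiv:2004.04978, 2020.

[6] Z. Wu, R. H. Möhring, and J. Lai, "Stochastic runtime analysis of a cross-entropy algorithm for traveling salesman problems," arXiv:1612.06962, 2016.

[7] T. Friedrich, T. Kötzing, A. Neumann, F. Neumann, and A. Radhakrishnan, "Analysis of the (1+1) EA on LeadingOnes with constraints," arXiv:2305.18267, 2023.

[8] J. Montgomery, M. Randall, and T. Hendtlass, "Search bias in constructive metaheuristics and implications for ant colony optimisation," in *Ant Colony Optimization and Swarm Intelligence (ANTS)*, 2004.

[9] C. Blum and M. Dorigo, "Search bias in ant colony optimization: On the role of competition-balanced systems," *IEEE Transactions on Evolutionary Computation*, vol. 9, no. 2, pp. 159–174, 2005.

[10] F. Dambreville, "Cross-entropy method: Convergence issues for extended implementation," arXiv:math/0609461, 2006.

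[11] G. H. Hardy and S. Ramanujan, "Asymptotic formulae in combinatory analysis," *Proceedings of the London Mathematical Society (2)*, vol. 17, pp. 75–115, 1918.

[12] A. E. Holroyd, "Sharp metastability threshold for two-dimensional bootstrap percolation," *Probability Theory and Related Fields*, vol. 125, pp. 195–224, 2003.

[13] B. Doerr and T. Kötzing, "Multiplicative up-drift," in *Proceedings of GECCO*, 2019, pp. 1470–1478.

[14] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in estimation of distribution algorithms," arXiv:1910.14389, 2019.
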